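# Accelerated Multi-Objective Bilevel Learning: Preference-Guided Pareto Stationarity at the Optimal Rate $\varepsilon^{-7/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective bilevel learning (MOBL) seeks Pareto-stationary solutions that reflect a given preference. The best existing guarantees use $O(\varepsilon^{-2})$ hypergradient evaluations. A single objective with a Lipschitz Hessian needs only $\widetilde O(\varepsilon^{-7/4})$, but the argument behind this acceleration fails when objectives conflict. We prove that the accelerated rate is nevertheless attainable. For every fixed number $S$ of nonconvex objectives, a deterministic algorithm finds an $\varepsilon$-KKT point of the weighted-Chebyshev problem with $\widetilde O(\varepsilon^{-7/4})$ oracle calls. It needs no constraint qualification, strict complementarity or growth condition. The exponent is optimal for deterministic algorithms. When the lower level is quadratic, so is the dependence on its condition number. The same method finds Fritz John points of nonconvex programs with a fixed number of nonconvex inequality constraints in $\widetilde O(\varepsilon^{-7/4})$ gradient evaluations. The proof combines a log-concave potential on the multipliers, Tverberg's theorem, and a Krylov subspace that serves a continuum of multipliers at once.

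## 1 Introduction

**1) Background and motivation:** An MOBL problem has $S\ge2$ upper-level (UL) objectives that share one lower-level (LL) problem:

$$
\min_{x\in\mathbb R^p}\ [\phi_1(x),\dots,\phi_S(x)],\qquad \phi_s(x)=f^{(s)}(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).
$$

Zhang et al. (2025) set the goal of finding, with low oracle complexity, a Pareto-stationary point guided by a preference $r$. Varying $r$ then explores the Pareto front. Their algorithm, WC-MHGD, makes a weighted hypergradient smaller than $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. (Their $\epsilon$ is our $\varepsilon^2$.)

Pareto stationarity alone can be reached by optimizing one objective and ignoring the others. The substantive task is to reach stationarity for the weighted-Chebyshev function $\max_s r_s\phi_s$. Here too the best known bound is $O(\varepsilon^{-2})$, even for very smooth objectives. For one objective with a Lipschitz Hessian, the optimal deterministic rate is $\varepsilon^{-7/4}$. This paper asks whether conflicting objectives and preferences rule out that acceleration.

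**2) Technical challenges:** Single-objective acceleration rests on a dichotomy. Either the function is locally almost convex and a Krylov or momentum method converges quickly, or there is negative curvature along which to descend. Both halves fail for several objectives.

**First**, negative curvature of a weighted sum need not give descent. Identify $\mathbb R^2$ with $\mathbb C$ and let

$$Q_s(z)=-|z|^2+4\,\mathrm{Re}(e^{2\pi is/3}z^2),\qquad s=1,2,3.$$

Every convex combination of these quadratics has negative curvature, yet $\max_sQ_s(z)\ge|z|^2$.

**Second**, the relevant Hessian depends on an unknown multiplier. Acceleration resolves curvature to accuracy $\sqrt\varepsilon$, and without regularity assumptions the multiplier can jump. A grid of multipliers at this accuracy has about $\varepsilon^{-(S-1)/2}$ points. Smoothing the maximum to accuracy $\varepsilon$ and then accelerating gives only $\widetilde O(\varepsilon^{-11/4})$.

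**3) Main contributions:**

- We give the weighted-Chebyshev accelerated hypergradient subspace method (WC-AHS). For fixed $S$, it reaches stationarity $\varepsilon$ and preference tolerance $\delta$ with $\widetilde O(\varepsilon^{-7/4}+\varepsilon^{-3/2}\delta^{-1/4})$ evaluations (Theorem 5). At the standard choice $\delta=\varepsilon$ this is $\widetilde O(\varepsilon^{-7/4})$. It remains $\varepsilon^{-7/4-o(1)}$ for $S=\varepsilon^{-o(1)}$.
- For MOBL with condition number $\kappa$, the total oracle complexity is $\widetilde O(\kappa^{13/4}\varepsilon^{-7/4})$, which equals the best published single-objective bound. For a quadratic LL problem, the deterministic complexity is $\widetilde\Theta(\kappa^{9/4}\varepsilon^{-7/4})$ (Corollary 6).
- The method also accelerates nonconvex inequality-constrained optimization without any constraint qualification (Corollary 7).

These are oracle-complexity results. We do not bound the arithmetic performed between oracle calls.

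## 2 Related Work

Finite-time rates for MOBL were obtained by Fernando et al. (2023), Ye et al. (2024) and Zhang et al. (2025). Zhang et al. (2026) allow a merely convex LL problem. Under linear independence of the constraint gradients, they bound the squared Chebyshev KKT residual by $O(S/\sqrt T)$ after $T$ iterations.

For a maximum of smooth nonconvex functions, the prox-linear method uses $O(\varepsilon^{-2})$ Jacobians (Drusvyatskiy and Paquette 2019). For general nonconvex–concave problems with a saddle-gradient oracle, game stationarity costs $\Theta(\varepsilon^{-5/2})$ (Pan, Zheng and Li 2026).

The closest works concern acceleration. The rate $\widetilde O(\varepsilon^{-7/4})$ is known for smooth minimization (Agarwal et al. 2017; Carmon et al. 2017) and for single-objective bilevel problems (Yang et al. 2023). Chen, Ji and Zhang (2026) prove a matching lower bound in $\varepsilon$, building on a single-level construction that they credit to Zhou. With nonlinear constraints, acceleration is known on manifolds of bounded geometry (Criscitiello and Boumal 2023). Without a constraint qualification, Hinder and Ye (2024) find approximate Fritz John points by solving $O(\varepsilon^{-7/4})$ trust-region subproblems, each of which uses full Hessians. We know of no earlier gradient-based bound below $\varepsilon^{-2}$ for a general finite maximum.

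Several tools below are borrowed:

- Testing convexity only on explored directions follows Carmon et al. (2017).
- Our potential is a variant of the log-partition function behind the entropic barrier (Bubeck and Eldan 2015). Its cuts are analyzed as in Bertsimas and Vempala (2004).
- Lemma 2 is the Tverberg construction that Knill, Laflamme and Viola (2000) used for quantum codes.
- Approximating a parametric family of linear systems in one subspace is the idea of reduced bases (Cohen and DeVore 2015).

## 3 Preference-Guided Pareto Stationarity: A Primer

**1) Optimality criterion:** Fix a preference $r\in(0,1]^S$ and a reference point $o\in\mathbb R^S$. Put

$$h_s(x)=r_s(\phi_s(x)-o_s),\qquad W(x)=\max_s h_s(x).$$

Let $\Delta_S$ be the probability simplex in $\mathbb R^S$.

**Definition (Chebyshev Stationarity).** A point $x$ is *$(\varepsilon,\delta)$-Chebyshev stationary* if some $\lambda\in\Delta_S$ satisfies

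$$\Big\|\sum_s\lambda_s\nabla h_s(x)\Big\|\le\varepsilon,\qquad \lambda_s=0\ \text{ whenever }\ h_s(x)<W(x)-\delta .$$

The first condition is the weighted Pareto-stationarity measure of Zhang et al. (2025). The second certifies the preference: only objectives that are nearly worst, after weighting, carry a multiplier. Taking $\delta=\varepsilon$ gives an $\varepsilon$-KKT point of $\min\{t:h_s(x)\le t\ \forall s\}$. It also gives a $\sqrt S\varepsilon$-game-stationary point of $\min_x\max_{\lambda\in\Delta_S}\sum_s\lambda_sh_s(x)$.

The criterion excludes no part of the Pareto front. A weakly Pareto-optimal $x$ with $\phi_s(x)>o_s$ for all $s$ minimizes $W$ for $r_s\propto1/(\phi_s(x)-o_s)$, and is therefore $(0,0)$-Chebyshev stationary.

**2) Oracle complexity:** An *evaluation* returns the values and gradients of all $h_s$ at one point. In MOBL it is computed approximately from

$$\nabla\phi_s=\nabla_xf^{(s)}-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf^{(s)},\tag{1}$$

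with all derivatives taken at $(x,y^*(x))$. As in Zhang et al. (2025), $\mathsf{Gc}(f)$ and $\mathsf{Gc}(g)$ count first-order calls, and $\mathsf{JV}$ and $\mathsf{HV}$ count products with $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$. A first-order call also returns the function value.

## 4 The Proposed WC-AHS Algorithm

### 4.1 Preliminaries

**1) The basic idea:** We maintain a log-concave distribution over multipliers and examine the weighted Hessians near its mean. If one of them has many negative directions, we build a subspace in which we can later change the objectives by a known vector. We store this subspace and move probability away from that multiplier. Otherwise, the Hessians near the mean are comparable to one another outside a few directions. One Krylov subspace then serves all of them, and it contains either a descent step or a stationary point.

**2) Local model and parameters:** The local solver receives $\varepsilon,R,L>0$ with $\varepsilon\le LR$, an integer $k\ge2$, and quadratics

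$$Q_s(z)=b_s+w_s^\top z+\tfrac12z^\top H_sz,\qquad \max_sb_s=0,\qquad H_s=H_s^\top,\quad\|H_s\|\le L .$$

It knows $b_s$ and $w_s$. It accesses the matrices through *products* $v\mapsto(H_1v,\dots,H_Sv)$. Write $Q_\lambda=\sum_s\lambda_sQ_s$ and $H_\lambda=\sum_s\lambda_sH_s$. Set

$$
\begin{gathered}
\chi=\frac{LR}{\varepsilon},\qquad \iota=\log(400\chi),\qquad \tau=\frac{\varepsilon R}{100},\qquad \mu=\frac{\tau}{2S\iota},\\
\eta=\tfrac14(3\chi)^{-3/(k-1)},\qquad a=\frac{\eta^2\mu}{1200S},\qquad \theta=\frac{\varepsilon^2}{16a}.
\end{gathered}
$$

Here $\tau$ is the target decrease and $\theta$ is the curvature threshold. These choices imply

$$\mu\le\tau/20,\qquad a\le\eta\mu,\qquad \eta\theta\ge\varepsilon/R,\qquad L+2\theta\le3\chi\theta,\qquad \tau\le LR^2/100.\tag{2}$$

**3) The potential:** The solver keeps a point $z$ and pairs $(Y_1,c_1),\dots,(Y_n,c_n)$, where $Y_j$ is a subspace and $c_j\in\mathbb R^S$. Let $\bar Q(z)\in\mathbb R^S$ have the clipped entries $\max\{Q_s(z),-LR^2\}$. Define

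$$
\Theta(\lambda)=\lambda^\top\bar Q(z)-\frac\mu\theta\sum_{j=1}^n(-\lambda^\top c_j)_+,\qquad
\Psi=\mu\log\int_{\Delta_S}e^{\Theta(\lambda)/\mu}\,d\lambda,
$$

where $d\lambda$ is the uniform probability measure. The function $\Theta$ is concave and positively homogeneous on $\mathbb R^S$. Hence $\nu(d\lambda)=e^{(\Theta(\lambda)-\Psi)/\mu}d\lambda$ is a log-concave probability measure.

Let $\bar\lambda$ be the mean of $\nu$, and write its covariance as $100\sum_{i=1}^{S-1}u_iu_i^\top$. The points $\bar\lambda\pm u_i$ are the *test points*. Let $E$ be the convex hull of the points $\bar\lambda\pm\eta u_i$.

**Lemma 1 (Central Multipliers).** *Let $D\in\mathbb R^S$ and $\sigma^2=100\sum_i(u_i^\top D)^2$.*

*(a) Every $\lambda'$ in the convex hull of the test points lies in $\Delta_S$ and satisfies $\nu\{\lambda:\lambda^\top D\le\lambda'^\top D\}\ge1/4$.*

*(b) If $\sigma\le1/2$, then $\log\mathbb E_\nu e^{\lambda^\top D}\le\bar\lambda^\top D+6\sigma^2$.*

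**4) Storing negative curvature:** Call vectors $d,d'$ *decoupled* if $d^\top d'=0$ and $d^\top H_sd'=0$ for all $s$.

**Lemma 2 (Scalar Subspaces).** *Let $d_1,\dots,d_N$ be pairwise decoupled unit vectors, with $N=S^2+S+1$. Suppose $d_i^\top H_{\lambda'}d_i\le-\theta$ for all $i$. Then their span contains a subspace $Y$ of dimension $S+1$, and there is $c\in[-L,L]^S$, such that*

$$\lambda'^\top c\le-\theta,\qquad y^\top H_sy=c_s\|y\|^2\quad\text{for all }y\in Y\text{ and all }s.$$

Because $\dim Y>S$, at any later point we can find a unit vector in $Y$ orthogonal to all $S$ gradients. Moving along it changes the vector of objectives by an exact multiple of $c$.

**5) A subspace for many multipliers:** Given a subspace $V$, let $P$ be the orthogonal projection onto $V^\perp$. Put

$$A(\omega)=H_\omega+2\theta I,\qquad M=PA(\bar\lambda)P.$$

Chebyshev polynomials give a polynomial $\pi$ of degree $m=O(\sqrt\chi\log(1/\eta))$ with $|1-t\pi(t)|\le\eta$ on $[\theta,3\chi\theta]$. For $v\in V$ and $\omega\in\mathbb R^S$, define

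$$e_1=PA(\omega)v,\qquad e_{j+1}=e_j-PA(\omega)\pi(M)e_j .\tag{3}$$

Let

$$U=\operatorname{span}\{M^ie_j(v,\omega):\ 0\le i\le m,\ 1\le j\le k,\ v\in V,\ \omega\in\mathbb R^S\}\subseteq V^\perp.\tag{4}$$

The vector $e_j$ is linear in $v$ and polynomial of degree at most $j$ in $\omega$. We therefore run (3) on its coefficient vectors. Since $\sum_{j=0}^k\binom{S+j}{j}=\binom{S+k+1}{k}$, at most

$$(m+1)\binom{S+k+1}{k}\dim V\tag{5}$$

products determine $U$ and the action of every $H_s$ on $V\oplus U$.

### 4.2 The Local Solver

**Algorithm 1 (Local solver).** Start with $z=0$ and $n=0$. While $\Psi>-2\tau$, perform a *pass* consisting of Steps 1–4.

1. Compute $\bar\lambda$ and the $u_i$. Give each test point an empty list.
2. Let $V$ be spanned by all $\nabla Q_s(z)$ and all vectors $d,H_1d,\dots,H_Sd$, where $d$ ranges over the lists and over $Y_1,\dots,Y_n$. Build $U$ by (4).
3. If there are a test point $\lambda'$ and a unit $d\in U$ with $d^\top H_{\lambda'}d<-\theta$, choose one such pair and append $d$ to the list of $\lambda'$.
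   - If that list has fewer than $N$ entries, go back to Step 2.
   - Otherwise store the pair $(Y,c)$ from Lemma 2 and end the pass. This is a *cut*.
4. If there is no such pair, let $D(\xi)=\bar Q(z+\xi)-\bar Q(z)$ and compute
$$\xi\in\arg\min\Big\{\max_{\lambda\in E}\lambda^\top D(\xi)+\theta\|\xi\|^2:\ \xi\in V\oplus U,\ \bar\lambda^\top D(\xi)\ge-a\Big\}.\tag{6}$$
   - If $\bar\lambda^\top D(\xi)=-a$, replace $z$ by $z+\xi$ and end the pass. This is a *move*.
   - Otherwise return $z+\xi$ with the flag *stationary*.

Once $\Psi\le-2\tau$, finish with Step 5.

5. Find $t\in[0,\mu/\theta]^n$ with $\bar Q(z)+\sum_jt_jc_j\le-\tau\mathbf 1$. Choose unit vectors $y_j\in Y_j$ orthogonal to all $\nabla Q_s(z)$. Return $z+\sum_j\sqrt{2t_j}\,y_j$ with the flag *descent*.

Only Step 2 uses the oracle. The other steps are finite-dimensional computations on known data, which we take to be exact.

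### 4.3 The Outer Loop

Suppose every $h_s$ has an $L_\phi$-Lipschitz gradient and a $\rho_\phi$-Lipschitz Hessian. Set

$$L=100L_\phi,\qquad R=\tfrac1{10}\min\Big\{\sqrt{\varepsilon/\rho_\phi},\ \sqrt{\delta/L}\Big\}.\tag{7}$$

**Algorithm 2 (WC-AHS).** Start at $x=x_0$ and repeat the following steps.

1. Run Algorithm 1 on the second-order Taylor models of the functions $h_s(x+\cdot)-W(x)$. Compute products from differences of gradients, as in Appendix B.5.
2. Add the returned vector to $x$. If its flag is *stationary*, output $x$.

## 5 Pareto-Stationarity Convergence Analysis

The following assumptions are used for the bilevel bounds.

**Assumption 1 (LL Objective Function).** For every $x$, the function $g(x,\cdot)$ is $\mu_g$-strongly convex.

**Assumption 2 (Smoothness).** The derivatives $\nabla f^{(s)},\nabla^2f^{(s)},\nabla g,\nabla^2g,\nabla^3g$ are $\ell$-Lipschitz. In addition, either every $f^{(s)}$ is $\ell$-Lipschitz or $g$ is quadratic.

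Put $\kappa=\ell/\mu_g$. Assumption 2 asks for one more derivative than Zhang et al. (2025) do. Some extra smoothness is necessary, because Lipschitz gradients alone force $\Omega(\varepsilon^{-2})$ evaluations even for one objective (Carmon et al. 2020).

**1) Guarantee of the local solver:** The first lemma turns stationarity in the constructed subspace into stationarity in the whole space. It holds for a continuum of multipliers, so the multiplier may be chosen after the subspace is built.

**Lemma 3 (Uniform Subspace Lemma).** *Suppose Algorithm 1 reaches Step 4. Let $\lambda\in E$ and $0\le\omega\le\lambda$ satisfy $L\|\lambda-\omega\|_1\le\eta\theta$. Let $\xi\in V\oplus U$. If*

$$\varrho=\nabla Q_\omega(z+\xi)+2\theta\xi$$

*is orthogonal to $V\oplus U$, then $\|\varrho\|\le\varepsilon\|\xi\|/R$.*

Choose $k$ to attain the minimum in

$$\Gamma=S^9\iota^3\min_{k\ge2}\binom{S+k+1}{k}(3\chi)^{6/(k-1)} .$$

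The binomial coefficient is at most $\min\{(k+1)^{S+1},(S+2)^k\}$. Taking $k=1+\lceil\iota\rceil$, or $k=1+\lceil6/\beta\rceil$ for $\beta\in(0,1]$, gives

$$\Gamma=O_S(\iota^{S+4})\qquad\text{and}\qquad\Gamma\le S^{O(1/\beta)}\chi^\beta\iota^3 .\tag{8}$$

**Lemma 4 (Descent or Stationarity).** *Algorithm 1 uses $O(\Gamma\sqrt\chi)$ products and returns $z^+$ with $\|z^+\|\le R$.*

- *If the flag is descent, then $\max_sQ_s(z^+)\le-\tau$.*
- *If the flag is stationary, then $\max_sQ_s(z^+)\le LR^2$. Moreover, some $\hat\lambda\in\Delta_S$ supported on $\{s:Q_s(z^+)\ge-LR^2\}$ satisfies $\|\nabla Q_{\hat\lambda}(z^+)\|\le3\varepsilon/4$.*

**2) Convergence rate of WC-AHS:** The main theorem applies to any smooth functions $h_s$, whether or not they come from a bilevel problem.

**Theorem 5 (Accelerated Chebyshev Stationarity).** *Let $h_1,\dots,h_S$ have $L_\phi$-Lipschitz gradients and $\rho_\phi$-Lipschitz Hessians, and let $W(x_0)-\inf W\le\Delta_0$. Suppose*

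$$0<\varepsilon\le\min\{L_\phi^2/\rho_\phi,\ (\rho_\phi\Delta_0^2)^{1/3}\},\qquad\delta\ge\varepsilon^2/L_\phi .$$

*Then WC-AHS outputs an $(\varepsilon,\delta)$-Chebyshev stationary point $x$ with $W(x)\le W(x_0)+\delta$ after*

$$O\left(\Gamma\Delta_0\left[\frac{L_\phi^{1/2}\rho_\phi^{1/4}}{\varepsilon^{7/4}}+\frac{L_\phi^{3/4}}{\varepsilon^{3/2}\delta^{1/4}}\right]\right)$$

*evaluations. The implied constant is universal. The evaluations may have errors of inverse-polynomial size, as specified in the proof.*

The bound does not depend on the dimension or on the magnitudes of the gradients. Its first term dominates when $\delta\ge L_\phi\varepsilon/\rho_\phi$. By (8), $\Gamma$ is polylogarithmic for fixed $S$, and is $\varepsilon^{-o(1)}$ when $S=\varepsilon^{-o(1)}$.

In the next statement, $S$, $\ell$ and $\Delta_0$ are fixed and $\varepsilon$ is sufficiently small. The notation $\widetilde O$ hides logarithms of $\kappa$, $1/\varepsilon$ and the initial data.

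**Corollary 6 (Oracle Complexity of MOBL).** *Under Assumptions 1 and 2, for every preference, WC-AHS finds an $(\varepsilon,\varepsilon)$-Chebyshev stationary point with*

$$\mathsf{Gc}(f),\ \mathsf{JV}=\widetilde O(\kappa^{11/4}\varepsilon^{-7/4}),\qquad \mathsf{Gc}(g),\ \mathsf{HV}=\widetilde O(\kappa^{13/4}\varepsilon^{-7/4}).$$

*No deterministic algorithm has a smaller worst-case exponent of $1/\varepsilon$ in its total number of calls. For quadratic $g$, the deterministic oracle complexity is $\widetilde\Theta(\kappa^{9/4}\varepsilon^{-7/4})$.*

**3) Preferences given as constraints:** Another way to explore a Pareto front is to minimize one objective subject to bounds on the others. The same local solver handles this problem.

**Corollary 7 (Nonconvex Constraints).** *Consider minimizing $h_1$ subject to $h_s\le0$ for $s\ge2$. Let $x_0$ be feasible, and let $\Delta_0$ bound the gap between $h_1(x_0)$ and the feasible infimum. Under the smoothness and accuracy conditions of Theorem 5, the same number of evaluations yields a point $x$ for which some $\lambda\in\Delta_S$ satisfies*

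$$\Big\|\sum_s\lambda_s\nabla h_s(x)\Big\|\le\varepsilon,$$

*and, for every $s\ge2$, both $h_s(x)\le\delta$ and $\lambda_s>0\Rightarrow h_s(x)\ge-\delta$.*

## 6 Conclusion

For a fixed number of objectives, preference-guided Pareto stationarity has the same optimal accuracy exponent, $7/4$, as single-objective optimization. The factor $\Gamma$ is large, so WC-AHS is not yet a practical method. We have not determined the best dependence on $S$, the optimal rate for $\delta\ll\varepsilon$, or the optimal power of $\kappa$ for a nonquadratic LL problem.

## Appendix A: Comparison with Existing Algorithms

The table gives total oracle calls for fixed $S$, with $\varepsilon$ measuring the gradient norm.

| Method | Objectives | Lipschitz $\nabla^2\phi_s$ assumed | Preference certified | Oracle calls |
|---|---|---|---|---|
| Zhang et al. (2025) | $S$ | No | No | $\widetilde O(\kappa^4\varepsilon^{-2})$ |
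| Prox-linear, with accelerated LL solves | $S$ | No | Yes | $\widetilde O(\kappa^{7/2}\varepsilon^{-2})$ |
| Yang et al. (2023) | 1 | Yes | Not applicable | $\widetilde O(\kappa^{13/4}\varepsilon^{-7/4})$ |
| **WC-AHS** | $S$ | Yes | Yes | $\widetilde O(\kappa^{13/4}\varepsilon^{-7/4})$ |
| **WC-AHS**, quadratic LL | $S$ | Yes | Yes | $\widetilde\Theta(\kappa^{9/4}\varepsilon^{-7/4})$ |

## Appendix B: Theoretical Proofs

### B.1 Proof of Lemma 1

Linear images of log-concave measures are log-concave. We use three standard facts about a real log-concave variable $X$ with mean zero and variance one (Lovász and Vempala 2007, Section 5):

- $\Pr(X\le0)\ge1/e$;
- its density is at most $1$;
- $\Pr(|X|>t)\le e^{1-t}$ for $t\ge0$.

If $\sigma=0$, both inequalities in the lemma are immediate. Otherwise put $X=(\lambda-\bar\lambda)^\top D/\sigma$.

For (a), we have $|(\lambda'-\bar\lambda)^\top D|\le\sigma/10$. The probability in question is therefore at least

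$$\Pr(X\le-1/10)\ge1/e-1/10>1/4.$$

Taking $D$ to be each coordinate vector gives $\lambda'\ge0$. Also $\mathbf 1^\top u_i=0$, because $\mathbf 1^\top\lambda$ is constant under $\nu$. Thus $\lambda'\in\Delta_S$.

For (b), the tail bound gives $\mathbb E|X|^j\le e\,j!$. Hence

$$\mathbb Ee^{\sigma X}\le1+e\sum_{j\ge2}\sigma^j\le1+6\sigma^2.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

Tverberg's theorem states that any $(S+1)(q-1)+1$ points of $\mathbb R^S$, repetitions allowed, can be split into $q$ groups whose convex hulls have a common point. Apply it with $q=S+1$ to the points $(d_i^\top H_sd_i)_{s\le S}$. Call the groups $I_1,\dots,I_{S+1}$ and the common point $c$.

There are weights $\alpha_i\ge0$ such that, for every $l$ and $s$,

$$\sum_{i\in I_l}\alpha_i=1,\qquad \sum_{i\in I_l}\alpha_i\,d_i^\top H_sd_i=c_s.$$

In particular, $|c_s|\le L$ and $\lambda'^\top c\le-\theta$.

Put $y_l=\sum_{i\in I_l}\sqrt{\alpha_i}\,d_i$. By decoupling, these vectors are orthonormal, and $y_l^\top H_sy_{l'}$ equals $c_s$ if $l=l'$ and zero otherwise. Let $Y$ be their span. $\blacksquare$

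### B.3 Proof of Lemma 3

A hat denotes the compression of a symmetric matrix to $U$. Since Step 4 is reached, $\hat A(\bar\lambda\pm u_i)\succeq\theta I$ for every $i$. Averaging the two signs and using (2) gives

$$\theta I\preceq\hat M\preceq3\chi\theta I.$$

The same inequalities give $\pm\hat H_{u_i}\preceq\hat M$.

Write $A=A(\omega)$. We have $\lambda-\bar\lambda=\sum_i\gamma_iu_i$ with $\|\gamma\|_1\le\eta$, and $\|H_\lambda-H_\omega\|\le\eta\theta$. Therefore

$$(1-2\eta)\hat M\preceq\hat A\preceq(1+2\eta)\hat M .\tag{9}$$

In particular, $\hat A\succeq\frac\theta2I$. Also $\|A\|\le3\chi\theta$, since $\omega\ge0$ and $\|\omega\|_1\le1$.

Let $v$ be the projection of $\xi$ onto $V$, and let $e_j=e_j(v,\omega)$. All $M^ie_j$ with $i\le m$ lie in $U$, so $\pi(M)e_j=Ce_j$ with $C=\pi(\hat M)$. For $j<k$ we also have $e_{j+1}\in U$, and (3) becomes

$$e_{j+1}=(I-\hat AC)e_j .$$

The matrix $C$ commutes with $\hat M$ and satisfies $(1-\eta)\hat M^{-1}\preceq C\preceq(1+\eta)\hat M^{-1}$. Its condition number is thus at most $5\chi$. By (9),

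$$\|I-C^{1/2}\hat AC^{1/2}\|\le3\eta+2\eta^2\le4\eta.$$

So $\|C^{1/2}e_j\|$ contracts by a factor of $4\eta$ at each step. Since $\|e_1\|=\|PH_\omega v\|\le L\|\xi\|$, we obtain

$$\|e_k\|\le\sqrt{5\chi}\,(3\chi)^{-3}L\|\xi\|.$$

This also holds when $U=\{0\}$.

Put $\xi'=v-\sum_{j<k}\pi(M)e_j$. Then $PA\xi'=e_k$ and $d:=\xi-\xi'\in U$. We have $\varrho=\nabla Q_\omega(z)+A\xi$, where $\nabla Q_\omega(z)\in V$. Both $\varrho$ and $\nabla Q_\omega(z)$ are orthogonal to $d$, so $d^\top A\xi=0$. Hence

$$\tfrac\theta2\|d\|^2\le d^\top Ad=-d^\top e_k,$$

which gives $\|d\|\le2\|e_k\|/\theta$.

Finally, $\varrho\perp V$ implies $\varrho=PA\xi=PAd+e_k$. Therefore

$$\|\varrho\|\le7\chi\|e_k\|\le\frac{L\|\xi\|}{\chi}=\frac{\varepsilon\|\xi\|}{R}.\qquad\blacksquare$$

### B.4 Proof of Lemma 4

**Every cut or move lowers the potential.** Initially $\Psi\le0$.

In a cut, $\lambda'^\top c\le-\theta$ at a test point. By Lemma 1(a), the integrand defining $\Psi$ shrinks by a factor of at least $e$ on a set of $\nu$-measure at least $1/4$. It increases nowhere. Since $1-\frac14(1-e^{-1})\le e^{-1/6}$, a cut lowers $\Psi$ by at least $\mu/6$.

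Problem (6) has a minimizer. Indeed, its feasible set is closed and contains zero, and on this set the objective is at least $-a+\theta\|\xi\|^2$. The minimum is at most zero. Writing $D=D(\xi)$ and $\alpha=-\bar\lambda^\top D$, we get

$$\eta\max_i|u_i^\top D|+\theta\|\xi\|^2\le\alpha\le a.\tag{10}$$

Apply Lemma 1(b) to $D/\mu$, for which $\sigma\le10\sqrt S\alpha/(\eta\mu)\le1/2$. Replacing $z$ by $z+\xi$ changes $\Psi$ by at most

$$-\alpha+\frac{600S\alpha^2}{\eta^2\mu}\le-\frac\alpha2 .\tag{11}$$

In particular, a move lowers $\Psi$ by at least $a/2$.

**The iterates stay in the ball.** Every pass starts with $\Psi>-2\tau$. There are thus at most $13\tau/\mu$ cuts and at most $5\tau/a$ executions of Step 4.

By (10), each $\xi$ has norm at most $\sqrt{a/\theta}=4a/\varepsilon$. These displacements have total length at most $20\tau/\varepsilon=R/5$. Moreover,

$$\frac{n\mu}\theta\le\frac{208\,\tau a}{\varepsilon^2}\le\frac{R^2}{32}.\tag{12}$$

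It follows that the sum subtracted in $\Theta$ lies in $[0,LR^2/32]$ on $\Delta_S$. It is also $(LR^2/32)$-Lipschitz in the $\ell_1$ norm.

**The potential controls the maximum of $\Theta$.** Let $\lambda^*$ maximize $\Theta$ on $\Delta_S$, and let $\gamma=1/(400\chi)$. The set $(1-\gamma)\lambda^*+\gamma\Delta_S$ has uniform measure $\gamma^{S-1}$. Since $\Theta\ge-2LR^2$ on $\Delta_S$, concavity shows that on this set

$$\Theta\ge(1-\gamma)\Theta(\lambda^*)-\tau/2.$$

As $\mu S\log(1/\gamma)=\tau/2$, we conclude that $(1-\gamma)\Theta(\lambda^*)\le\Psi+\tau$. In particular,

$$\Psi\le0\ \Rightarrow\ \max_{\Delta_S}\Theta\le2\tau,\qquad \Psi\le-2\tau\ \Rightarrow\ \max_{\Delta_S}\Theta\le-\tau.\tag{13}$$

**The descent exit.** We can write

$$\Theta(\lambda)=\min_{t\in[0,\mu/\theta]^n}\lambda^\top\Big(\bar Q(z)+\sum_jt_jc_j\Big).$$

By (13) and the minimax theorem, the vector $t$ in Step 5 exists. The vectors $y_j$ exist because $\dim Y_j=S+1$.

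Each vector found in Step 3 lies in $V^\perp$. It is therefore decoupled from the currently listed vectors and from all stored subspaces. This justifies the use of Lemma 2, and shows that $y_1,\dots,y_n$ are pairwise decoupled. Consequently,

$$Q_s(z^+)=Q_s(z)+\sum_jt_j(c_j)_s\le-\tau .$$

By (12), $\|z^+-z\|^2=2\sum_jt_j\le R^2/16$. Hence $\|z^+\|\le R$.

**The stationary exit.** Here $z^+=z+\xi$ and the inequality constraint in (6) is slack. Thus $\xi$ is a local minimizer on $V\oplus U$.

Since $E\subseteq\Delta_S$, the objective in (6) is a maximum of finitely many smooth functions. Each is obtained by choosing a vertex of $E$ and one branch of every clipped entry. At a local minimizer, some convex combination of the active gradients is orthogonal to $V\oplus U$. This yields $\lambda\in E$ and $0\le\omega\le\lambda$ such that

$$
\nabla Q_\omega(z^+)+2\theta\xi\ \perp\ V\oplus U,\qquad
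\omega_s=\begin{cases}\lambda_s&\text{if }Q_s(z^+)>-LR^2,\\0&\text{if }Q_s(z^+)<-LR^2.\end{cases}
$$

Let $\Theta^+$ be the function $\Theta$ with $z$ replaced by $z^+$. By (11) and (13), $\Theta^+\le2\tau$ on $\Delta_S$. Evaluating at the vertices gives

$$\max_sQ_s(z^+)\le2\tau+LR^2/32\le LR^2.$$

By homogeneity, we also have $\Theta^+(\omega)\le2\tau$.

We next bound $\Theta^+(\lambda)$ from below. Apply Lemma 1(a) to a supergradient of $\Theta$ at $\lambda$. This gives

$$\tfrac14\le\nu\{\Theta\le\Theta(\lambda)\}\le e^{(\Theta(\lambda)-\Psi)/\mu}.$$

By (10), $\lambda^\top D\ge-2a$. Therefore

$$\Theta^+(\lambda)\ge-2\tau-\mu\log4-2a\ge-3\tau.$$

The vector $\lambda-\omega$ is nonnegative and is supported where $\bar Q_s(z^+)=-LR^2$. The Lipschitz bound following (12) now gives

$$-5\tau\le\Theta^+(\lambda)-\Theta^+(\omega)\le-\tfrac{31}{32}LR^2\|\lambda-\omega\|_1 .$$

Hence $\|\lambda-\omega\|_1\le0.06/\chi$. By (2), $L\|\lambda-\omega\|_1\le\varepsilon/R\le\eta\theta$, so Lemma 3 applies:

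$$\|\nabla Q_\omega(z^+)\|\le\frac{\varepsilon\|\xi\|}R+2\theta\|\xi\|\le\frac\varepsilon5+\frac\varepsilon2 .$$

Since $\|\omega\|_1\ge0.94$, the multiplier $\hat\lambda=\omega/\|\omega\|_1$ has the required properties.

**The number of products.** There are $O(\tau/a)=O(S^2\iota/\eta^2)$ passes. Each executes Step 2 at most $2SN=O(S^3)$ times. Since $n=O(S\iota)$,

$$\dim V\le S+(S+1)\big((S+1)n+2SN\big)=O(S^4\iota).$$

Also $m=O(\sqrt\chi\,\iota)$. Substituting into (5) and using $\eta^{-2}=16(3\chi)^{6/(k-1)}$ gives $O(\Gamma\sqrt\chi)$ products in total. $\blacksquare$

### B.5 Proof of Theorem 5

The conditions on $\varepsilon$ and $\delta$, together with (7), give $\varepsilon\le LR$ and $\varepsilon R\le\Delta_0$. Let $J=O(\Gamma\sqrt\chi)$ be an integer bound on the number of products in Lemma 4. Set

$$\zeta=10^{-4}\varepsilon/R,\qquad t_0=\min\{R,\ \zeta/(3J\rho_\phi)\}.$$

We require values to accuracy $\zeta R^2$ and gradients to accuracy $\zeta t_0/(12J)$.

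**Simulating exact products.** Fix the current point $x$ and an objective $s$, and write $H=\nabla^2h_s(x)$. Orthonormalize the requested vectors as they arrive, obtaining $v_1,v_2,\dots$. By linearity, it suffices to answer for these vectors.

A forward difference of the approximate gradients with step $t_0$ gives $q_j$ with

$$\|q_j-Hv_j\|\le\frac{\rho_\phi t_0}{2}+\frac{\zeta}{6J}\le\frac{\zeta}{3J}.$$

Let $P_j$ project onto $\{v_1,\dots,v_{j-1}\}^\perp$. Define $H^{(0)}=H$ and

$$d_j=P_j(q_j-Hv_j),\qquad H^{(j)}=H^{(j-1)}+d_jv_j^\top+v_jd_j^\top-(v_j^\top d_j)v_jv_j^\top .$$

This symmetric update has norm at most $\zeta/J$ and annihilates $v_1,\dots,v_{j-1}$. Moreover,

$$H^{(j)}v_j=P_jq_j+\sum_{i<j}\langle H^{(i)}v_i,v_j\rangle v_i .$$

The right side is computable from $q_j$ and the earlier answers, and we return it.

Up to $J$ answers are therefore exact products with one symmetric matrix $H_s$ satisfying $\|H_s-\nabla^2h_s(x)\|\le\zeta$. In particular, $\|H_s\|\le L$. Algorithm 1 is deterministic, so it behaves exactly as it would on these matrices. It thus stops within $J$ products, and Lemma 4 applies.

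**Accuracy of the model.** Let $w_s$ be the approximate gradient at $x$. Let $b_s$ be the approximate value of $h_s(x)$ minus the largest of the approximate values. For $\|z\|\le R$, Taylor's theorem gives

$$
\begin{aligned}
|h_s(x+z)-W(x)-Q_s(z)|&\le\rho_\phi R^3/6+4\zeta R^2\le\tau/2,\\
\|\nabla h_s(x+z)-\nabla Q_s(z)\|&\le\rho_\phi R^2/2+2\zeta R\le\varepsilon/4.
\end{aligned}\tag{14}
$$

**Correctness.** At a stationary exit, Lemma 4 and (14) give $\|\sum_s\hat\lambda_s\nabla h_s(x+z^+)\|\le\varepsilon$. They also give

$$W(x+z^+)\le W(x)+2LR^2,\qquad h_s(x+z^+)\ge W(x)-2LR^2\quad\text{if }\hat\lambda_s>0 .\tag{15}$$

Since $4LR^2\le\delta$, the output is $(\varepsilon,\delta)$-Chebyshev stationary. Each descent exit lowers $W$ by at least $\tau/2$, so the output also satisfies $W\le W(x_0)+\delta$.

**Complexity.** There are at most $1+200\Delta_0/(\varepsilon R)$ outer iterations, and each uses at most $J+1$ evaluations. The total is

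$$O\big(\Gamma\Delta_0L^{1/2}\varepsilon^{-3/2}R^{-1/2}\big).$$

Substituting (7) proves the theorem. $\blacksquare$

### B.6 Proof of Corollary 6

Suppose first that the $f^{(s)}$ are Lipschitz. Under Assumptions 1 and 2, $\nabla\phi_s$ is $O(\kappa^3)$-Lipschitz (Ghadimi and Wang 2018) and $\nabla^2\phi_s$ is $O(\kappa^5)$-Lipschitz (Huang et al. 2025). If instead $g$ is quadratic, then $y^*$ is affine and $\kappa$-Lipschitz, and the chain rule gives the constants $O(\kappa^2)$ and $O(\kappa^3)$. The same bounds hold for $h_s$ because $r_s\le1$.

With $\delta=\varepsilon$, Theorem 5 therefore uses $\widetilde O(\kappa^{11/4}\varepsilon^{-7/4})$ evaluations in general, and $\widetilde O(\kappa^{7/4}\varepsilon^{-7/4})$ for quadratic $g$.

To perform an evaluation, approximate $y^*(x)$ by accelerated gradient descent. Then solve the $S$ linear systems in (1) by conjugate gradients. Both methods reduce their error by a factor $B$ in $O(\sqrt\kappa\log(\kappa B))$ steps.

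All query points lie within $R+200\Delta_0/\varepsilon$ of $x_0$, and $y^*$ is $\kappa$-Lipschitz. Hence the initial errors, and the sensitivity of the values and of (1) to these solves, are polynomially bounded in $\kappa$, $1/\varepsilon$ and the initial data. The accuracy required in Appendix B.5 is inverse-polynomial.

One evaluation thus costs $\widetilde O(\sqrt\kappa)$ LL gradients, $\widetilde O(S\sqrt\kappa)$ Hessian-vector products, $S$ UL calls and $S$ Jacobian-vector products. Multiplying gives all the upper bounds.

For the lower bound we use Chen, Ji and Zhang (2026, Theorem 4.2). It concerns one UL objective with Lipschitz gradient and Hessian, a bounded initial gap, and a strongly convex quadratic LL problem. On this class, deterministic algorithms using first-order calls and second-order vector products need $\Omega(\kappa^{9/4}\varepsilon^{-7/4})$ calls to find $x$ with $\|\nabla\phi(x)\|\le\varepsilon$.

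Take $S$ copies of such an objective, with $r=\mathbf 1$ and $o=0$. Assumptions 1 and 2 hold, and every $(\varepsilon,\delta)$-Chebyshev stationary point satisfies $\|\nabla\phi(x)\|\le\varepsilon$. The lower bound therefore transfers. $\blacksquare$

### B.7 Proof of Corollary 7

At a feasible point $x$, run one iteration of Algorithm 2 on the functions $h_1-h_1(x),h_2,\dots,h_S$. Their maximum at $x$ is zero.

By (14), a descent exit gives a feasible point and lowers $h_1$ by at least $\tau/2$. There are at most $2\Delta_0/\tau$ such exits. At the stationary exit, Lemma 4 and (14) give the gradient bound, and (15) gives both conditions on the constraints. The number of evaluations is bounded as in Theorem 5. $\blacksquare$
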